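\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NPS}{\mathrm{NP}^{\mathrm{PosSLP}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Unconstrained $L_q$-$L_p$ Minimization Beyond NP-Hardness:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Ge, Wang and Ye proved that minimizing $\|Ax-b\|_q^q+\lambda\|x\|_p^p$ is strongly NP-hard whenever $0\le p<1\le q$ and $\lambda>0$. We strengthen their theorem to completeness for the existential theory of the reals. Fix rational $p,q,\lambda$. If $0<p<1$ and $q\in(1,2)\cup(3,\infty)$, then deciding whether the optimal value is below a given number is $\ER$-complete, even for polynomially bounded data. The same holds for the smoothed penalty, and recognizing a local or a global minimizer is $\forall\R$-complete. For every other pair $(p,q)$ we show that the unsmoothed problem belongs to $\NPS$, that is, to NP with exact arithmetic at unit cost. Our range of exponents is therefore the largest possible, unless $\ER=\NPS$.
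\end{abstract}

\section{Introduction}

The subject of this paper is the $L_q$-$L_p$ problem
\begin{equation}\label{P}
\mbox{Minimize}_x\quad f(x):=\|Ax-b\|_q^q+\lambda\|x\|_p^p
\end{equation}
together with its smoothed form
\begin{equation}\label{Pe}
\mbox{Minimize}_x\quad f_\epsilon(x):=\|Ax-b\|_q^q+\lambda\sum_{j=1}^n(|x_j|+\epsilon)^p .
\end{equation}
The input is $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$. The parameters $0\le p<1$, $q\ge1$, $\lambda>0$ and $\epsilon>0$ are fixed rational numbers, and $\|x\|_0^0$ counts the nonzero entries of $x$. Penalties with $0<p<1$ are used in variable selection as continuous substitutes for this count; see \cite{FF}.

The complexity of such models has been studied at length. Natarajan \cite{Nat} proved NP-hardness of sparse approximation, and Ge, Jiang and Ye \cite{GJY} proved strong NP-hardness of minimizing $\|x\|_p^p$ under linear equations. Our starting point is the theorem of Chen, Ge, Wang and Ye \cite{CGWY} that (\ref{P}) is strongly NP-hard for all the parameters above, as is (\ref{Pe}) for $p>0$. This was extended in \cite{CGWWYY,CYW} to general losses and concave penalties, and to additive errors of order $m^{c_1}n^{c_2}$ with $c_1+c_2<1$. For the $L_0$ case there are also strong lower bounds on approximating the sparsity \cite{AK,FKT}, including a recent one in terms of the condition number under the Small-Set Expansion Hypothesis \cite{LMW}.

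These results leave open whether NP is the right class for (\ref{P}). Results on approximation cannot settle this: once an error $2^{-\poly}$ is allowed, a rounded minimizer is a short certificate. We study the exact question
\begin{equation}\label{D}
\mbox{given $A$, $b$ and $\theta\in\mathbb Q$, is $\min_x f(x)<\theta$?}
\end{equation}
Two classes above NP are relevant. The class $\ER$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities \cite{SS17}, and $\forall\R$ consists of their complements. The problem PosSLP asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive \cite{ABKM}. Thus $\NPS$ describes finite certificates that are checked with exact arithmetic at unit cost. One has
\[
\mathrm{NP}\subseteq\NPS\subseteq\ER\subseteq\mathrm{PSPACE}.
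\]
Equality in the middle would mean that guessing real numbers is no more powerful than guessing bits, which is an open question; cf.\ \cite{CM}.

We show that (\ref{D}) is $\ER$-complete when
\begin{equation}\label{range}
0<p<1\qquad\mbox{and}\qquad q\in(1,2)\cup(3,\infty).
\end{equation}
Completeness holds \emph{strongly}: $m$ and all numerators and denominators in $A,b,\theta$ are bounded by a polynomial in $n$. So in this range the result contains the theorem of \cite{CGWY}. To our knowledge, no hardness beyond NP was known for (\ref{D}).

In the other direction, we show that (\ref{D}) is in $\NPS$ whenever (\ref{range}) fails. This includes least squares, $q=2$. There we do not raise the known lower bound, but show that it cannot be raised to $\ER$ unless $\ER=\NPS$. It also includes $p=0$ for every $q$. Hence, unless the two classes coincide, passing from $L_0$ to $L_p$ in the range (\ref{range}) makes the exact problem strictly harder. The dividing line is the sign of $q(q-1)(q-2)(q-3)$, that is, of the fourth derivative of the loss. A related contrast between cubic and quartic polynomials appears in work on local minimizers by Murty and Kabadi \cite{MK} and Ahmadi and Zhang \cite{AZ}.

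Section 2 constructs the certificates outside (\ref{range}). Section 3 proves $\ER$-completeness, first for (\ref{P}) and then for (\ref{Pe}). Section 4 draws consequences for local minimizers and for the length of rational solutions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $f^*=\min f$. The letters $c,C$ denote positive constants that depend only on the fixed parameters. We use the following known bound several times.

\begin{lemma}[see \cite{BR,SS17}]\label{ball}
Let a real semialgebraic set be given by a quantifier-free formula of length $\ell$, with integer coefficients and bounded degrees. If the set is nonempty, it has a point of norm at most $2^{2^{\poly(\ell)}}$. If it is bounded, all its points obey this bound.
\end{lemma}

\section{Short certificates for $p=0$, $q=1$ or $2\le q\le3$}

The difference $\theta-f^*$ is only known to be at least doubly exponentially small, so we cannot simply write down the digits of a good point. We describe the point by a short program instead.

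\begin{theorem}\label{upper}
If $p=0$, or $q=1$, or $2\le q\le 3$, then problem (\ref{D}) is in $\NPS$.
\end{theorem}

A \emph{radical program} is a straight-line program that starts from $1$ and uses $+,-,\times,\div$ and roots of bounded order of positive numbers. By repeated squaring, a floating-point number $a2^e$ has a program of size linear in the bit lengths of the integers $a$ and $e$.

\begin{lemma}\label{program}
Let $p,q$ be as in Theorem \ref{upper}. For every instance of bit length $\ell$ and every $k\ge1$, some radical program of size $\poly(\ell,k)$ computes a point $x$ with $f(x)\le f^*+2^{-2^k}$.
\end{lemma}

Only existence is asserted, so the program may be designed with knowledge of a minimizer. Newton's method is the standard tool for statements of this kind \cite{Tiw,ABKM}. The difficulty here is that the Hessian may be almost singular and the residuals may have widely different sizes. We cross the gaps between scales in few steps, in the spirit of the layered method of Vavasis and Ye \cite{VY}, and choose the equations to be solved by the maximal-volume principle \cite{GT}.

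\begin{proof}
We write $B$ for a bound of the form $2^{\poly(\ell)}$. It may change from line to line, but it does not depend on $k$ or on the scale $s$ introduced below. It suffices to reach the error $B2^{-2^k}$, and we may increase $k$ by $\poly(\ell)$.

Let $x^*$ be a global minimizer. Then $\|x^*\|\le B$. For $p>0$ this follows from $f(x^*)\le f(0)$. For $p=0$ we also use that the columns in the support of $x^*$ are independent, since otherwise the support could be reduced. If $p>0$, setting one coordinate to zero gives $\lambda|x_j^*|^p\le B|x_j^*|$. So every nonzero coordinate has modulus at least $1/B$, as in \cite{CXY}.

Let $\mathcal V$ be the rational affine space on which all coordinates and all residuals that vanish at $x^*$ are zero. If $\mathcal V$ is a point, then $x^*$ has polynomial bit length and we are done. This happens for $q=1$, $p>0$, because $f$ is then strictly concave on $\mathcal V$ near $x^*$. For $q=1$, $p=0$, a linear program gives a minimizer of polynomial bit length.

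Next let $q=2$, $p>0$, and let $Q$ be the Hessian at $x^*$ in the nonzero coordinates. The fourth derivative of $|t|^p$ is negative, so for $\|d\|=1/B$ Taylor's formula gives
\[
0\le f(x^*+d)+f(x^*-d)-2f^*\le d^TQd-\|d\|^4/B .
\]
Thus $Q\succeq I/B$. The third derivatives are at most $B$ within distance $1/B$ of $x^*$. Newton's method, started from polynomially many digits of $x^*$, converges quadratically and proves the claim.

There remain the cases $p=0$, $q>1$ and $p>0$, $2<q\le3$.

\medskip\noindent\emph{Step 1: coordinates and norms.}
Let $l_i$ range over the residuals that are nonzero at $x^*$, with $\phi_i(t)=|t|^q$. If $p>0$, include also the nonzero coordinates, with $\phi_i(t)=\lambda|t|^p$. Put $r_i=l_i(x^*)\ne0$ and $F=\sum_i\phi_i(l_i)$. On $\mathcal V$ we have $0\le f-f^*\le F-F(x^*)$.

Scan the $l_i$ in order of increasing $|r_i|$, keeping each one whose linear part on $\mathcal V$ is independent of those already kept. The kept functions are affine coordinates $y_1,\dots,y_\nu$ on $\mathcal V$, and the change of coordinates has polynomial bit length. Let $y^*$ correspond to $x^*$, and let $a_i=\nabla_y l_i$. Then $|a_{ij}|\le B$, and $a_{ij}=0$ unless $|y_j^*|\le|r_i|$.

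Put $s_{\min}=2^{-2^k}$ and $s_{\max}=1/B\le 1$. If $p>0$, take $s_{\max}$ below all nonzero $|x_j^*|$. The numbers $|r_i|$ cut $[s_{\min},s_{\max}]$ into at most $m+1$ closed intervals, called \emph{stages}. For a stage $[\sigma,\rho]$ set
\[
L=\{i:|r_i|\ge\rho\},\qquad F_L=\sum_{i\in L}\phi_i(l_i),\qquad Q_L=\nabla^2F_L(y^*).
\]
Every $i\notin L$ belongs to a residual with $|r_i|\le\sigma$. Let $Q=\nabla^2F(y^*)$ if $p>0$, and $Q=Q_L$ if $p=0$. In both cases $Q\succeq0$. For $s\in[\sigma,\rho]$ define
\[
D_s=\mathrm{diag}\big(\max\{|y_j^*|,s\}\big),\qquad \|d\|_s^2=s^{-q}d^TQd+\|D_s^{-1}d\|^2 .
\]
By the choice of coordinates,
\begin{equation}\label{rows}
|a_i^Td|\le B\max\{|r_i|,s\}\,\|D_s^{-1}d\| .
\end{equation}
For $s'\le s$ in one stage, $\|d\|_s\le\|d\|_{s'}\le(s/s')^q\|d\|_s$. At the common endpoint of two stages, the two norms agree up to a factor $B$, by (\ref{rows}). Also $\|d\|_{s_{\max}}\le B\|d\|$.

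\medskip\noindent\emph{Step 2: derivatives of $F_L$.}
Put $\kappa=q-2$ if $p>0$, and $\kappa=q-1$ if $p=0$, so that $\kappa>0$. From $\nabla F(y^*)=0$ and (\ref{rows}) for $i\notin L$ we get
\begin{equation}\label{low}
s^{-q}|\nabla F_L(y^*)^Td|\le B(\sigma/s)^\kappa\|d\|_s,\qquad
0\le s^{-q}d^T(Q-Q_L)d\le B(\sigma/s)^\kappa\|D_s^{-1}d\|^2 .
\end{equation}
Let $\mathcal B_s$ be a ball $\{\|d\|_s\le1/B\}$ on which $|a_i^Td|\le\frac12\max\{|r_i|,s\}$ for all $i$. We claim that
\begin{equation}\label{third}
|\nabla^3F_L(y^*+e)[d,d,d]|\le Bs^q\|d\|_s^3\qquad\mbox{for all $e\in\mathcal B_s$ and all $d$.}
\end{equation}
For $p=0$ the left side is at most $C\,d^TQ_Ld\cdot\max_{i\in L}|a_i^Td|/|r_i|$, which suffices.

For $p>0$ we use global optimality. Put $T(d)=\nabla^3F_L(y^*)[d,d,d]$ and $R(d)=\sum_{i\in L}|\phi_i^{(4)}(r_i)|(a_i^Td)^4$. Since $2<q\le3$, \emph{every $\phi_i^{(4)}$ is nonpositive}. Between $r_i/2$ and $3r_i/2$ it changes by at most a constant factor. For $d\in\mathcal B_s$, the terms outside $L$ contribute at most $m(2s)^q$ to $F(y^*+d)\ge F(y^*)$. Hence
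\[
-m(2s)^q\le F_L(y^*+d)-F_L(y^*)\le \nabla F_L(y^*)^Td+\tfrac12d^TQ_Ld+\tfrac16T(d)-cR(d).
\]
Using this for $d$ and $-d$, together with (\ref{low}), gives $|T(d)|+R(d)\le Bs^q$ on $\mathcal B_s$. By homogeneity, $|T(d)|\le Bs^q\|d\|_s^3$ and $R(d)\le Bs^q\|d\|_s^4$ for all $d$. By the mean value theorem and H\"older's inequality,
\[
|\nabla^3F_L(y^*+e)[d,d,d]-T(d)|\le C\,R(e)^{1/4}R(d)^{3/4}.
\]
This proves (\ref{third}). By polarization, the corresponding trilinear bound holds too.

Fix $\eta=2^{-\poly(\ell)}$, small compared with the reciprocals of the bounds $B$ in Steps 2--4. Call $y$ \emph{accurate at $s$} if $\|y-y^*\|_s\le\eta$. Rounding $y^*$ gives a point that is accurate at $s_{\max}$. We decrease $s$ by two kinds of moves, each of which adds $\poly(\ell,k)$ gates to the program.

\medskip\noindent\emph{Step 3: short moves.}
Let $y$ be accurate at $s$. By (\ref{low}) and (\ref{third}),
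\[
\tfrac12s^{-q}d^TQd-B\|D_s^{-1}d\|^2\le s^{-q}d^T\nabla^2F_L(y)d\le2\|d\|_s^2 .
\]
Round $s$ and the diagonal entries of $D_s$ to powers of two, obtaining $\hat s$ and $\hat D$. For a suitable $B$, the matrix $\hat s^{-q}\nabla^2F_L(y)+B\hat D^{-2}$ then defines a norm that agrees with $\|\cdot\|_s$ up to a factor $B$. The program computes this matrix and its Cholesky factorization $U^TU$. The vector $U(y^*-y)$ has norm at most $B$. Supply a rounding $z$ of it as a constant, and replace $y$ by $y+U^{-1}z$. This makes $\|y-y^*\|_s$ smaller than any prescribed $2^{-\poly(\ell)}$. So we can keep accuracy while dividing $s$ by a prescribed factor $2^{\poly(\ell)}$ within a stage, or while passing to the next stage.

\medskip\noindent\emph{Step 4: long moves.}
Let $B_1=2^{\poly(\ell)}$ be large in terms of $\eta$. A short move crosses the part of the stage below $B_1\sigma$, so consider $s\in[B_1\sigma,\rho]$. Put $M=s^{-q}D_sQD_s$. Choose $J\subseteq\{1,\dots,\nu\}$ to maximize the principal minor $\det M_{JJ}$, where the empty minor is $1$. Within the stage, each minor is a constant times $s^{2i-qj}$ for some integers $0\le i,j\le\nu$. Therefore $[B_1\sigma,\rho]$ splits into at most $(\nu+1)^2$ closed intervals, on each of which one set $J$ is optimal. We cross such an interval $[s_1,s_0]$ in one move.

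Let $K$ be the complement of $J$. Optimality of $J$ has three consequences.
\begin{itemize}
\item Deleting an index shows that $M_{JJ}^{-1}$ has diagonal entries at most $1$. So $M_{JJ}\succeq I/\nu$.
\item Adding an index shows that the Schur complement of $M_{JJ}$ has diagonal entries at most $1$. So it is $\preceq\nu I$.
\item Exchanging $i\in J$ for $j\in K$ multiplies the Gram determinant by at least $(M_{JJ}^{-1}M_{JK})_{ij}^2$. So the entries of $M_{JJ}^{-1}M_{JK}$ have modulus at most $1$.
\end{itemize}
With $\|\cdot\|_s^*$ the dual norm, it follows that
\begin{equation}\label{apriori}
(s^{-q}Qd)_J=\xi_J\quad\Longrightarrow\quad\|d\|_s\le(\nu+1)\big(\|\xi\|_s^*+\|(D_s^{-1}d)_K\|\big).
\end{equation}
To see this, rescale the coordinates so that $D_s=I$, and write $d=d'+d''$ with $d'=(M_{JJ}^{-1}\xi_J,0)$ and $d''=(-M_{JJ}^{-1}M_{JK}d_K,d_K)$. The first consequence gives $\|d'\|_s^2\le(\nu+1)\xi^Td'$. The other two give $\|d''\|_s^2\le(\nu+\nu^2+1)\|d_K\|^2$. By (\ref{low}) and $s\ge B_1\sigma$, (\ref{apriori}) remains true with $Q_L$ in place of $Q$ and $2(\nu+1)$ in place of $\nu+1$.

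Choose floating-point numbers $\bar y_j$ with $|\bar y_j-y_j^*|\le\max\{|y_j^*|,s_{\min}\}/B_1$, and define
\[
\Psi(y)=\big((\nabla F_L(y))_J,\ (y-\bar y)_K\big).
\]
By the $Q_L$ version of (\ref{apriori}), $W=\Psi'(y^*)$ is invertible. Together with (\ref{low}) and (\ref{third}), it also gives, for all $s\in[s_1,s_0]$ and $y,y'\in y^*+\mathcal B_s$,
\[
\|W^{-1}\Psi(y^*)\|_s\le\eta/4,\qquad \|W^{-1}(\Psi'(y)-\Psi'(y'))d\|_s\le B\|y-y'\|_s\|d\|_s .
\]
First take $s=s_1$. The map $y\mapsto y-W^{-1}\Psi(y)$ is a contraction of the ball $\|y-y^*\|_{s_1}\le\eta/2$ into itself. So $\Psi$ has a zero $\hat y$ in this ball, and also $\|\hat y-y^*\|_{s_0}\le\eta/2$.

Now take $s=s_0$. Started at a point accurate at $s_0$, Newton's iteration for $\Psi$ satisfies $\|y^+-\hat y\|_{s_0}\le B\|y-\hat y\|_{s_0}^2$ and stays within $2\eta$ of $y^*$. After $\poly(\ell,k)$ iterations, $\|y-\hat y\|_{s_0}\le\eta s_{\min}^q/2$. Then $y$ is accurate at $s_1$.

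\medskip
After polynomially many moves, $y$ is accurate at $s_{\min}$. Taylor's formula, (\ref{low}) and (\ref{third}) give $F_L(y)-F_L(y^*)\le Bs_{\min}^q$. The terms outside $L$ add at most $m(2s_{\min})^q$. This proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{upper}.}
A certificate is a program without roots that computes rational vectors $x,u,v$ with
\begin{equation}\label{cert}
u_i\ge|(Ax-b)_i|^q,\qquad v_j\ge|x_j|^p,\qquad \sum_iu_i+\lambda\sum_jv_j<\theta ,
\end{equation}
where $0^0=0$. As $p$ and $q$ are rational, (\ref{cert}) is a Boolean combination of polynomial inequalities of bounded degree. It can be checked with a PosSLP oracle by storing numerators and denominators separately.

Suppose $f^*<\theta$. Add to (\ref{cert}) a variable for the reciprocal of the slack in the last inequality. Lemma \ref{ball} then gives $\theta-f^*\ge2^{-2^{\poly(\ell)}}$. By Lemma \ref{program}, a radical program of polynomial size computes $x,u,v$ satisfying each inequality in (\ref{cert}) with slack at least $2^{-2^{\poly(\ell)}}$.

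It remains to remove the roots. Replace gates of value zero by the constant zero. Lemma \ref{ball}, applied to the single point formed by the other gate values and their reciprocals, bounds all of these by $2^{2^{\poly(\ell)}}$. Hence small errors grow by a factor at most $2^{2^{\poly(\ell)}}$ through the program. Replace each root by polynomially many Newton steps from a floating-point approximation. With enough steps, the output still satisfies (\ref{cert}). \hfill$\Box$

\medskip
\noindent{\bf Remark 1}\ The proof of (\ref{third}) for $p>0$ rests on the fact that fourth-order terms cannot help a point to be a minimizer. In the range (\ref{range}) the loss has a positive fourth derivative. Can a global minimizer then owe its optimality to a complicated quartic form? The next section shows that it can.

\section{The $L_q$-$L_p$ problem is strongly $\ER$-complete}

The reductions in \cite{CGWY,CGWWYY} encode a combinatorial choice in the support of $x$. Ours works near a point of full support. At that point the curvature of the loss cancels the curvature of the penalty on a subspace, and optimality depends on a quartic form. Placing a hard form at a degenerate critical point is an idea of Murty and Kabadi \cite{MK}. Our task is to produce the form exactly from the terms allowed in (\ref{P}), while excluding better points elsewhere.

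\begin{theorem}\label{main}
For any rational $p,q$ satisfying (\ref{range}) and any rational $\lambda>0$, problem (\ref{D}) is strongly $\ER$-complete. In the hard instances $\theta=f(\one)$, and $\one$ is either a global minimizer or not a local minimizer.
\end{theorem}

We need three lemmas. The first uses the familiar device of repeated squaring to pass from equations to a strict inequality; cf.\ \cite{SS17,SS24}. We claim no novelty for it, and give a proof to have the precise form we need.

\begin{lemma}\label{form}
It is $\ER$-hard to decide whether a quartic form $H$ takes a negative value, even if its coefficients are integers bounded by a polynomial in the number of variables.
\end{lemma}

\begin{proof}
By \cite{AAM}, it is $\ER$-complete to decide whether equations of the types $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a solution in $[\frac12,2]^r$. Express the ranges by equations $(2\xi_i-1)(2-\xi_i)=\xi_{r+i}^2$, and add an unused variable $\xi_0$. We obtain equations $h_j(\xi)=0$ of degree at most two, whose solutions satisfy $\sum_{i\ge1}\xi_i^2\le6r$. Put $R=8r$.

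If there is no solution, the set $\{(\xi,\tau):\|\xi\|^2\le R+1,\ \tau\sum_jh_j(\xi)^2=1\}$ is bounded. By Lemma \ref{ball} we can fix $L=\poly(r)$ so that, in this case, $\sum_jh_j^2>8^{-2^L}$ on the ball $\|\xi\|^2\le R+1$. Define
\begin{align*}
H(t,\xi,y)=16\Big[&\sum_j\big(t^2h_j(\xi/t)\big)^2+\big(Rt^2-\|\xi\|^2-16Ry_L^2\big)^2\\
&+(8y_0t-t^2)^2+\sum_{k=0}^{L-1}(y_{k+1}t-y_k^2)^2\Big]-y_L^2t^2 .
\end{align*}
Given a solution, take $t=1$ and $y_k=8^{-2^k}$, and choose $\xi_0$ so that the bracket vanishes. Then $H<0$.

Conversely, suppose $H(t,\xi,y)<0$. Then $ty_L\ne0$, and we scale to $t=1$. The bracket is less than $e^2$, where $e=|y_L|/4$. Its second term gives $\|\xi\|^2+16Ry_L^2\le R+e$. Hence $e\le1/12$ and $\|\xi\|^2\le R+1$. By induction $|y_k|\le8^{-2^k}+2e$, because $(a+2e)^2+e\le a^2+2e$ for $0\le a\le1/8$. For $k=L$ this gives
\begin{equation}\label{tiny}
0<|y_L/t|\le2\cdot8^{-2^L}.
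\end{equation}
Thus $\sum_jh_j(\xi)^2<e^2<8^{-2^L}$, so the equations have a solution.
\end{proof}

Next we construct a function of one variable with a flat global minimum. For $e>0$ put
\[
S_e(t)=|1+t|^e+|1-t|^e-2,\qquad T_e(t)=S_e(t)-e(e-1)t^2 .
\]
Let $\omega(u)=u^4$ for $|u|\le1$, and $\omega(u)=|u|^q$ for $|u|\ge1$. From now on (\ref{range}) is assumed, so $\binom q4>0$.

\begin{lemma}\label{flat}
There are positive rationals $c_0,\dots,c_r$, $\alpha_0,\dots,\alpha_r$ and $d_1,\dots,d_k$ such that
\[
g_\infty(u)=\sum_{i=0}^rc_iS_q(\alpha_iu)+\sum_{j=1}^kS_p(d_ju)
\]
satisfies $g_\infty''(0)=0$ and $g_\infty\ge c\,\omega$ on $\R$.
\end{lemma}

\begin{proof}
It suffices to find a rational $\delta\in(0,1]$ and positive rationals $c_i,\alpha_i$ $(i\ge1)$ and $d_j\ge\delta$ with
\begin{gather}
Z(u):=\sum_{i\ge1}c_iT_q(\alpha_iu)+\sum_jT_p(d_ju)\ge cu^4\quad\mbox{for }0\le u\le2/\delta,\label{Z}\\
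q(q-1)\sum_{i\ge1}c_i\alpha_i^2<p(1-p)\sum_jd_j^2.\label{mass}
\end{gather}
Indeed, put $\alpha_0=\delta/2$, and choose $c_0>0$ so that adding the term $i=0$ turns (\ref{mass}) into an equality. Then $g_\infty(u)=Z(u)+c_0T_q(\alpha_0u)$. We shall see that $T_q\ge0$ on $[-1,1]$, which settles $|u|\le2/\delta$. For $|u|\ge2/\delta$, every $S_p(d_ju)$ is nonnegative and $S_q(\alpha_0u)\ge c|u|^q$.

Note that $T_e(t)/t^4$ extends continuously to $t=0$ with value $2\binom e4$, and that $|T_p(t)|\le Ct^4$ on $\R$.

\medskip\noindent\emph{The case $q>3$.}
Here $T_q''=q(q-1)S_{q-2}$ is positive away from $0$, by strict convexity of $|t|^{q-2}$. Hence $T_q(t)\ge c\min\{t^4,|t|^3\}$. Take $r=k=\delta=d_1=1$ and $c_1=p(1-p)/(2q(q-1)\alpha_1^2)$, so that (\ref{mass}) holds. For $\alpha_1\ge1$ and $0\le u\le2$ we have $c_1T_q(\alpha_1u)\ge c\alpha_1u^4$. A large $\alpha_1$ gives (\ref{Z}).

\medskip\noindent\emph{The case $1<q<2$.}
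The loss now grows more slowly than a quadratic, and we spread both sums over many scales. We use the identity
\begin{equation}\label{mellin}
\int_0^\infty T_e(t)\,t^{-4}\,dt=\frac\pi6\,e(e-1)(e-2)\tan\frac{\pi e}2\qquad(0<e<3,\ e\ne1).
\end{equation}
To prove it, first let $a=e-2\in(0,1)$. Three integrations by parts turn the left side into $e(e-1)(e-2)/6$ times
\[
\mathrm{p.v.}\!\int_{-\infty}^\infty\frac{\mathrm{sgn}(x)|x|^{a-1}}{x-1}\,dx=\frac{\pi}{\sin\pi a}-\pi\cot\pi a=\pi\tan\frac{\pi e}2 .
\]
Both sides of (\ref{mellin}) are analytic in $0<\mathrm{Re}\,e<3$, the singularity at $1$ being removable. So the identity holds throughout. Its right side is positive for $e=p$ and for $e=q$.

The function $T_p$ is negative on $(0,1]$ by the binomial series, and it is increasing on $[1,\infty)$. So it changes sign once. By (\ref{mellin}), $\Theta(u)=\int_u^\infty T_p(t)t^{-4}dt$ is therefore positive for all $u\ge0$. Choose $u_0\ge1$ such that $\Theta(u)<\min_{[0,2]}\Theta$ for $u\ge u_0$. Then
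\[
Z_p(u):=\int_\delta^1T_p(\alpha u)\alpha^{-4}d\alpha=u^3\big(\Theta(\delta u)-\Theta(u)\big)
\]
is positive for $u_0\le u\le2/\delta$, and is at least $-Cu^4$ everywhere. Neither $u_0$ nor $C$ depends on $\delta$.

The function $T_q''(t)=q(q-1)\big((1+t)^{q-2}+|1-t|^{q-2}-2\big)$ is positive on $(0,1)$, and on $(1,\infty)$ it decreases to a negative limit. So $T_q$ is positive on $(0,1]$ and changes sign once. By (\ref{mellin}) and continuity, there is $\sigma\in(3,4)$ with $\int_0^\infty T_q(t)t^{-\sigma}dt>0$. Hence $\Xi(u)=\int_0^uT_q(t)t^{-\sigma}dt$ increases on $[0,1]$ and has a positive infimum on $[1,\infty)$. Choose $\gamma\in(0,\frac12]$ so that $\Xi(2\gamma)$ is at most half of this infimum. Then for $0\le u\le2/\delta$,
\[
Z_q(u):=\int_{\gamma\delta}^1T_q(\alpha u)\alpha^{-\sigma}d\alpha=u^{\sigma-1}\big(\Xi(u)-\Xi(\gamma\delta u)\big)\ge c\min\{u^4,1\},
\]
with $c$ independent of $\delta$. For $u\le1$ this follows by keeping only $\alpha\ge\frac12$ in the integral.

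Consequently there is $C_0$, independent of $\delta$, such that $(C_0Z_q+Z_p)/u^4$ extends to a continuous positive function on $[0,2/\delta]$. Since $\sigma<4$, we can fix a rational $\delta$ so small that
\[
q(q-1)\,C_0\int_{\gamma\delta}^1\alpha^{2-\sigma}d\alpha<p(1-p)\int_\delta^1\alpha^{-2}d\alpha .
\]
Replace the two measures by finite sums with positive rational nodes and weights. As $T_e(\alpha u)/u^4$ is jointly continuous, a fine enough approximation preserves both strict inequalities. Multiply all weights by a common denominator, and list each node of $Z_p$ as often as its weight. This gives (\ref{Z}) and (\ref{mass}).
\end{proof}

To use $g_\infty$ in (\ref{P}), we must keep $2k$ variables close to a line. Put $d=(d_1,\dots,d_k,-d_1,\dots,-d_k)$, and write $x\in\R^{2k}$ as $x=\one+ud+v$ with $v\perp d$. Then $u$ and the $v_j$ are rational affine functions of $x$. For $M>0$ and $c_0'>0$ define the \emph{block function}
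\begin{gather*}
G(x)=c_0'S_q(\alpha_0u)+\sum_{i=1}^rc_iS_q(\alpha_iu)+h(u,v),\\
h(u,v)=\sum_{j=1}^{2k}\Big(|x_j|^p-1+MS_q(v_j)+\frac pq\big(|1-v_j|^q-1\big)\Big).
\end{gather*}
Up to a constant, $G$ is $\|x\|_p^p$ plus a positive combination of terms $|l(x)|^q$, with $l$ affine and $l(\one)=1$.

\begin{lemma}\label{block}
There are positive rationals $M$ and $c_0'$ such that $g(u)=\min_{v\perp d}G(\one+ud+v)$ has the following properties. It is even, and $g\ge c\,\omega$ on $\R$. Near $0$ it is analytic, and $g(u)=g_4u^4+O(u^6)$ with rational $g_4>0$. The minimizing $v$ tends to $0$ as $u\to0$.
\end{lemma}

\begin{proof}
Put $\Pi(u)=h(u,0)=\sum_{j\le k}S_p(d_ju)$ and $\Pi_M(u)=\min_{v\perp d}h(u,v)$. Exchanging the two halves of $x$ shows that $\Pi_M$ is even. We have
\[
h(u,v)\ge\Pi(u)+\sum_j\big(MS_q(v_j)-|v_j|^p-p|v_j|\big),\qquad S_q(t)\ge c\min\{t^2,|t|\}.
\]
Hence, as $M\to\infty$, the minimizers $v$ tend to $0$ and $\Pi_M\to\Pi$, both uniformly in $u\in\R$.

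Let $\tau=1/M$. The function $\tau h$ is analytic in $(u,v,\tau)$ near the origin. At $\tau=0$ it equals $\sum_jS_q(v_j)$, which has a nondegenerate minimum at $v=0$. By the implicit function theorem, for small $u$ and $\tau$ the minimizer is an analytic function $v(u,\tau)$, with $v(u,0)=0$. Moreover $v(0,\tau)=0$, since $\nabla h(0,0)=0$. The analytic function $\tau h(u,v(u,\tau))$ vanishes at $\tau=0$, so $\Pi_M(u)$ is analytic in $(u,\tau)$. Thus $\Pi_M\to\Pi$ with all derivatives on a fixed neighborhood of $0$, and $\Pi_M(0)=0$. For rational $M$ the Taylor coefficients of $h$ are rational. Solving the stationarity equations in power series shows that those of $\Pi_M$ are rational too.

Choose the rational number $c_0'$ so that $g''(0)=0$. Then $c_0'\to c_0$ as $M\to\infty$. The difference $g-g_\infty$ has vanishing derivatives of orders $0$ to $3$ at the origin. It tends to zero in $C^4$ near $0$, and its modulus is $o(1)(1+|u|^q)$ on $\R$. Therefore $|g-g_\infty|\le o(1)\,\omega$, and Lemma \ref{flat} gives the claim for large $M$.
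\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}
Membership in $\ER$ follows from (\ref{cert}). For hardness, let $H(z)$, $z\in\R^\nu$, be a form as in Lemma \ref{form}. Let $\mu(z)=(z_iz_j)_{i\le j}$, so that $\|\mu(z)\|\ge\|z\|^2/2$. Introduce a vector $w$ with one entry for each entry of $\mu$, and write $y=(z,w)\in\R^N$. Below, $\poly$ means a polynomial bound in $N$. We choose three small numbers $\eta,\tau,\zeta$ in this order. Each is the reciprocal of a polynomially bounded integer.

\medskip\noindent\emph{Step 1: a flat function with many rows.}
Let $\mathcal A$ be the set of vectors in $\{-2,\dots,2\}^N$ with at most three nonzero entries. Put
\[
e_a(y)=|1+\alpha_0a^Ty|^q-1,\qquad \chi=\frac12\sum_{a\in\mathcal A}a_1^2,\qquad E(y)=\sum_{a\in\mathcal A}e_a(y)-\chi\sum_{i=1}^NS_q(\alpha_0y_i).
\]
The function $E$ is invariant under permutations and sign changes of the coordinates. Its quadratic part vanishes by the choice of $\chi$. Hence $|E(y)|\le\poly\cdot\omega(\|y\|_\infty)$. For small $\eta$ we have $\eta\chi<c_0'$ and
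\begin{equation}\label{F0}
F_0(y):=\sum_{i=1}^Ng(y_i)+\eta E(y)\ge c\,\omega(\|y\|_\infty).
\end{equation}
By symmetry, the Taylor series of $F_0$ starts with a rational quartic form
\[
K(y)=k_1\sum_iy_i^4+k_2\|y\|^4,\qquad k_2=3\eta\binom q4\alpha_0^4\sum_{a\in\mathcal A}a_1^2a_2^2 ,
\]
where $|k_1-g_4|\le\eta\cdot\poly$. We take $\eta$ small enough that $k_1>0$ and $k_2\le1$. Note that $k_2\ge1/\poly$.

\medskip\noindent\emph{Step 2: inserting $H$.}
We have $K(z,0)=\mu^T\Gamma_0\mu$ with a diagonal matrix $\Gamma_0\succeq k_2I$. Also $H=\mu^T\Gamma_1\mu$ with a symmetric matrix $\Gamma_1$ of polynomially bounded half-integers. Choose $\tau$ so that $\Gamma=\Gamma_0-\tau\Gamma_1\succeq(k_2/2)I$. The cubic polynomial
\[
P(z,w)=\zeta^2w^T\Gamma w-2\zeta w^T\Gamma\mu(z)
\]
satisfies
\begin{equation}\label{square}
K(z,0)+P(z,w)=\tau H(z)+(\zeta w-\mu(z))^T\Gamma(\zeta w-\mu(z)).
\end{equation}

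For a multi-index $\beta\ne0$, the coefficient of $y^\beta$ in $e_a$ is $q(q-1)\cdots(q-|\beta|+1)\alpha_0^{|\beta|}a^\beta/\beta!$. The factor in front of $a^\beta$ is nonzero for $|\beta|\le4$. The monomials of degree at most four are linearly independent on $\{-2,\dots,2\}^3$. So each monomial of degree two or three is the Taylor polynomial of order four of a fixed rational combination of the $e_a$ supported on three coordinates.

Summing over the monomials of $P$, we get rationals $\gamma_a$ with $|\gamma_a|\le\zeta\cdot\poly$ such that $\sum_a\gamma_ae_a=P+O(\|y\|^5)$. Since $P$ is invariant under $z\mapsto-z$, we may average and assume that $\sum_a\gamma_ae_a$ is invariant as well. Define
\[
F(y)=F_0(y)+\sum_{a\in\mathcal A}\gamma_ae_a(y),
\]
and take $\zeta$ small enough that all $|\gamma_a|<\eta$.

\medskip\noindent\emph{Step 3: the sign of $F$.}
Write $\rho=\|z\|$ and $s=\|w\|$. Every monomial in the Taylor series of $F-K-P$ has degree at least five and has even degree in $z$. The moduli of the coefficients of degree $j$ sum to at most $\poly\cdot C^j$. Hence there is a polynomially bounded $\Lambda\ge1$, independent of $\zeta\le1$, such that
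\begin{equation}\label{rem}
|F-K-P|\le\Lambda(\rho^6+s\rho^4+s^3\rho^2+s^5)\qquad\mbox{for }\|y\|\le1/\Lambda .
\end{equation}
If $H(z)<0$, then (\ref{square}) and (\ref{rem}) give
\begin{equation}\label{descent}
F\big(tz,\,t^2\mu(z)/\zeta\big)=\tau H(z)t^4+O(t^6)<0\qquad\mbox{for all small }t>0 .
\end{equation}
We now show the converse,
\begin{equation}\label{converse}
F(z,w)<0\quad\Longrightarrow\quad H(z)<0 .
\end{equation}
First let $\|y\|\le k_2/(64\Lambda)$. We have $K(y)\ge K(z,0)+k_2(s^4+2s^2\rho^2)$. Part of this gain absorbs the last two terms of (\ref{rem}), leaving
\[
F(y)\ge\tau H(z)+\frac{k_2}2\|\zeta w-\mu(z)\|^2+k_2s^2\rho^2-\Lambda\rho^4(\rho^2+s).
\]
If $4\zeta s\le\rho^2$, the second term is at least $k_2\rho^4/32\ge\Lambda\rho^4(\rho^2+s)$. If $4\zeta s>\rho^2$, then $\Lambda\rho^4(\rho^2+s)\le20\Lambda\zeta s^2\rho^2\le k_2s^2\rho^2$, provided $\zeta\le k_2/(20\Lambda)$. In both cases $F(y)\ge\tau H(z)$.

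Now let $\|y\|\ge k_2/(64\Lambda)$. This radius does not depend on $\zeta$. By (\ref{F0}), $F_0(y)\ge(1+\|y\|^q)/\poly$, whereas $|F(y)-F_0(y)|\le\zeta\cdot\poly\cdot(1+\|y\|^q)$. So $F(y)>0$ once $\zeta$ is small enough. This proves (\ref{converse}).

\medskip\noindent\emph{Step 4: the instance.}
Let $x$ consist of $N$ blocks $x^1,\dots,x^N\in\R^{2k}$, and let $y_i$ be the coordinate $u$ of block $x^i$. Put
\[
\Phi(x)=\sum_{i=1}^NG(x^i)+\eta E(y)+\sum_{a\in\mathcal A}\gamma_ae_a(y).
\]
Then $\Phi(\one)=0$, and the minimum of $\Phi$ for fixed $y$ is $F(y)$. Since $c_0'-\eta\chi>0$ and $\eta+\gamma_a>0$,
\[
\lambda\Phi(x)=\sum_j\frac{n_j}{D}\,|l_j(x)|^q+\lambda\|x\|_p^p-\theta ,\qquad \theta=\sum_j\frac{n_j}D+2kN\lambda .
\]
Here $D$ and the $n_j$ are polynomially bounded positive integers. There are polynomially many affine functions $l_j$, their coefficients come from a fixed finite set of rationals, and $l_j(\one)=1$.

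Write $q=q_1/q_2$ with positive integers $q_1,q_2$. The $j$th term is the sum of $n_jD^{q_1-1}$ copies of $|D^{-q_2}l_j(x)|^q$. Taking these copies as rows gives polynomially bounded data $A,b$ with $f=\lambda\Phi+\theta$. The construction takes polynomial time.

If $H\ge0$, then $\one$ is a global minimizer by (\ref{converse}). Otherwise (\ref{descent}) and the last assertion of Lemma \ref{block} give points arbitrarily close to $\one$ with $f<\theta$. \hfill$\Box$

\medskip
Smoothing the penalty does not remove the hardness.

\begin{theorem}\label{smooth}
For every rational $\epsilon>0$, Theorem \ref{main} also holds for problem (\ref{Pe}), with a fixed positive multiple of $\one$ in place of $\one$.
\end{theorem}

\begin{proof}
Membership in $\ER$ is proved as before. Choose an integer $T>\epsilon$ with $T^p$ rational, and take the instance $f$ of Theorem \ref{main} for the parameter $\lambda T^p$. Substitute $x=(\tilde x+\epsilon\one)/T$ in its loss, and let $f_\epsilon(\tilde x)$ be the resulting instance of (\ref{Pe}) with parameter $\lambda$. We have $(|\tilde x_j|+\epsilon)^p\ge T^p|x_j|^p$, with equality for $\tilde x_j\ge0$. So $f_\epsilon(\tilde x)\ge f(x)$ everywhere, with equality near $\tilde x=(T-\epsilon)\one$. Both alternatives of Theorem \ref{main} carry over.
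\end{proof}

\section{Local minimizers and the length of rational solutions}

Local minimizers are proposed in \cite{CGWY}, for $q=2$, as a substitute for global ones. In the range (\ref{range}), the two are equally hard to recognize.

\begin{theorem}\label{local}
Assume (\ref{range}). For each of the problems (\ref{P}) and (\ref{Pe}), it is $\forall\R$-complete to decide whether a given rational point is a global minimizer. The same holds for local minimizers.
\end{theorem}

\begin{proof}
Hardness is contained in Theorems \ref{main} and \ref{smooth}. The existence of a point better than $x^0$ is an existential sentence, once variables are introduced for the rational powers. This proves membership for global minimizers.

With the same auxiliary variables, $x^0$ is a local minimizer exactly when the set
\[
\{(x,\tau): f(x)<f(x^0),\ \|x-x^0\|\le1,\ \tau\|x-x^0\|^2=1\}
\]
is bounded. By Lemma \ref{ball}, this fails exactly when the set has a point with $\tau>2^{2^L}$, for a suitable polynomially bounded $L$. Repeated squaring expresses this as an existential sentence of polynomial length. The argument for $f_\epsilon$ is the same.
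\end{proof}

The reduction also has a consequence that needs no assumption on complexity classes. Fix one solvable system in Lemma \ref{form} and let $L$ grow. The instances of Theorem \ref{main} then have size $\poly(L)$, and every neighborhood of $\one$ contains rational points with a smaller objective value. By (\ref{converse}) and (\ref{tiny}), at any better point two affine functions of $x$ have a nonzero ratio of modulus at most $2\cdot8^{-2^L}$. Each of these functions has fixed rational coefficients and involves only one block. Hence every rational point that improves on $\one$ needs $\Omega(2^L)$ bits.

\end{document}
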